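# A Short Proof of the Painlevé–Kuratowski Stability Theorems for Approximate Solution Sets of Perturbed Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the three convergence theorems of Peng, Shao, Zeng and Xiao for set optimization problems with perturbed feasible sets in $\mathbb{R}^d$. The ordering set is closed and stable under addition, and its recession cone has nonempty interior. The objective mapping is compact-valued and Hausdorff cone-continuous at the points of the limit feasible set, and the tolerances have a positive limit. First, we show that the weak approximate order relation is open, that the other one is closed, and that the two agree when they hold in both directions. These facts then yield upper convergence of the weak minimal approximate solution sets and, for uniformly bounded feasible sets, lower convergence of the minimal ones. Finally, full convergence of the weak solution sets follows if, in addition, the ordering set is a convex cone and the objective is strictly natural quasi cone-convex on a convex limit set. Two of the original statements omit a hypothesis on which their proofs rely, and we show by examples that they fail without it.

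2020 *Mathematics Subject Classification.* 49J45, 49J53, 90C31.

*Key words and phrases.* set optimization, general ordering set, recession cone, approximate solution sets, Painlevé–Kuratowski convergence.

## 1. Introduction

In a set optimization problem (SOP), the values of a set-valued objective mapping are compared as whole sets, following Kuroiwa [9]. The comparison is usually induced by a convex cone. More general ordering sets have also been used, such as improvement sets [10] and, in the work of Khushboo and Lalitha [8], arbitrary nonempty proper subsets of the image space.

A basic stability question is whether the solution sets converge when the feasible sets do. For ordering cones, Painlevé–Kuratowski convergence was studied by Han, Zhang and Huang [6] and by Han [3]. Peng, Chen, Zhao and Li [10] treated improvement sets. Peng, Shao, Zeng and Xiao [11] considered a general ordering set $S$ and its recession cone $S^\infty$. Their main results, [11, Theorems 4.4, 4.7 and 4.9], concern the minimal and weak minimal approximate solution sets $E(\varepsilon,K)$ and $W(\varepsilon,K)$.

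We prove these results in the following form. Let $S$ be closed, with $S+S\subseteq S$ and $\operatorname{int}S^\infty\ne\emptyset$. Let $K_n\xrightarrow{PK}K$ in $\mathbb{R}^d$ and $\varepsilon_n\to\varepsilon_0>0$. Let the objective $F$ be compact-valued and Hausdorff $S^\infty$-continuous at every point of $K$. Then:

- (a) $\operatorname{Ls}W(\varepsilon_n,K_n)\subseteq W(\varepsilon_0,K)$.
- (b) If $\{K_n\}$ is uniformly bounded, then $E(\varepsilon_0,K)\subseteq\operatorname{Li}E(\varepsilon_n,K_n)$.
- (c) If moreover $S$ is a convex cone, $K$ is convex and $F$ is strictly natural quasi $S$-convex on $K$, then $W(\varepsilon_n,K_n)\xrightarrow{PK}W(\varepsilon_0,K)$.

Several hypotheses of [11] are absent here, including monotonicity of $\{\varepsilon_n\}$ and $S$-convexity of the values. In the other direction, continuity on $K$ is not listed in [11, Theorem 4.7], and uniform boundedness is not listed in [11, Theorem 4.9]. The proofs in [11] rely on these two hypotheses, and the statements are false without them (Examples 4.6 and 4.7).

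In [11], statement (a) rests on a finite covering argument and a cancellation law for convex sets. Statement (b) is obtained by proving that level sets shrink to a point and then applying an existence theorem from [1] inside them. Our proof uses none of these tools. For (a), we measure errors by translations along one direction, so no cancellation law is needed. For (b), no solution has to be constructed: *every* feasible sequence converging to a point of $E(\varepsilon_0,K)$ eventually consists of solutions. Both statements then follow from the same two short lemmas.

Some ingredients have earlier sources. Translation along an interior direction is the idea behind the Gerstewitz function [2] and its extension to sets [7]. For cones, our Lemma 3.2 corresponds to the continuity of that extension, studied by Han and Huang [5]; see also [4, Lemmas 2.2, 2.3 and 2.8]. Part (ii) of that lemma is essentially the limit passage inside the proof of [11, Lemma 4.1]. A chain of inclusions like the one in our Lemma 3.1 is used in [11, Lemma 3.3] to compare solution sets. Our Lemma 3.3 shortens the segment argument in the proof of [11, Theorem 4.9]. All three lemmas are proved in full below.

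Section 2 fixes the setting. Section 3 proves the three lemmas. Section 4 derives the convergence theorems, compares them with [11] and gives the two counterexamples.

## 2. Preliminaries

Let $X=\mathbb{R}^d$ and let $Y$ be a real normed space. Throughout, $S$ is a nonempty proper closed subset of $Y$ with $S+S\subseteq S$. Its recession cone
$$S^\infty=\{y\in Y: s+ty\in S \text{ for all } s\in S,\ t\ge0\}$$
is a convex cone. We assume that it has nonempty interior and fix $u\in\operatorname{int}S^\infty$. If $S$ is a convex cone, then $S^\infty=S$.

The following rules will be used without comment:
$$S+S^\infty\subseteq S,\qquad S+\operatorname{int}S\subseteq\operatorname{int}S,\qquad S+tu\subseteq\operatorname{int}S+ru\quad(t>r).$$
The first holds by definition. The other two hold because $S+\operatorname{int}S$ and $S+\operatorname{int}S^\infty$ are open subsets of $S$.

For nonempty $A,B\subseteq Y$ and $\varepsilon\ge0$, write
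$$A\le_S^\varepsilon B\iff B\subseteq A+S+\varepsilon u,\qquad A<_S^\varepsilon B\iff B\subseteq A+\operatorname{int}S+\varepsilon u.$$
The second relation implies the first. Given a mapping $F\colon X\rightrightarrows Y$ with nonempty values and a nonempty set $K\subseteq X$, we study
$$\text{(SOP)}\qquad \min\nolimits_S F(x)\quad\text{s.t.}\quad x\in K.$$

**Definition 2.1.** [11, Definition 2.5] A point $x\in K$ belongs to

(i) the minimal approximate solution set $E(\varepsilon,K)$ if, for all $y\in K$,
$$F(y)\le_S^\varepsilon F(x)\implies F(x)\le_S^\varepsilon F(y);$$

(ii) the weak minimal approximate solution set $W(\varepsilon,K)$ if, for all $y\in K$,
$$F(y)<_S^\varepsilon F(x)\implies F(x)<_S^\varepsilon F(y).$$

**Definition 2.2.** [11, Definition 2.8] The mapping $F$ is Hausdorff $S^\infty$-continuous (H-$S^\infty$-continuous) at $x$ if, for every ball $V$ centered at $0\in Y$, all $x'\in X$ near $x$ satisfy
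$$F(x')\subseteq F(x)+V+S^\infty\quad\text{and}\quad F(x)\subseteq F(x')+V+S^\infty.$$

For $\delta>0$, the set $S^\infty-\delta u$ contains such a ball $V$, and hence contains $V+S^\infty$. So if $F$ is H-$S^\infty$-continuous at $x$ and $x_n\to x$, then for all large $n$,
$$F(x_n)\subseteq F(x)+S^\infty-\delta u\quad\text{and}\quad F(x)\subseteq F(x_n)+S^\infty-\delta u.\tag{2.1}$$

Our basic hypothesis on the objective is the following.

**(H)** For every $x\in K$, the set $F(x)$ is compact and $F$ is H-$S^\infty$-continuous at $x$.

Compactness of the values on $K$ is a standing assumption in [11].

**Definition 2.3.** [12, Chapter 4] For sets $A_n\subseteq X$, the upper limit $\operatorname{Ls}A_n$ consists of all limits of sequences $a_k\in A_{n_k}$ with $n_1<n_2<\cdots$. The lower limit $\operatorname{Li}A_n$ consists of all limits of sequences with $a_n\in A_n$ for all large $n$. We write $A_n\xrightarrow{PK}A$ if $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$.

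The set $\operatorname{Li}A_n=\{a:\operatorname{dist}(a,A_n)\to0\}$ is closed. We call $\{A_n\}$ uniformly bounded if one ball contains $A_n$ for all large $n$.

**Definition 2.4.** [11, Definition 2.17] Let $S$ be a convex cone and $K$ a convex set. The mapping $F$ is strictly natural quasi $S$-convex on $K$ if, for all distinct $x,y\in K$ and all $t\in(0,1)$, some $\lambda\in[0,1]$ satisfies
$$\lambda F(x)+(1-\lambda)F(y)\subseteq F(tx+(1-t)y)+\operatorname{int}S.$$

## 3. Some properties of the order relations and solution sets for (SOP)

We begin with an algebraic observation.

**Lemma 3.1.** *Let $\varepsilon>0$. If $A\le_S^\varepsilon B$ and $B\le_S^\varepsilon A$, then $A<_S^\varepsilon B$. Consequently, $E(\varepsilon,K)\subseteq W(\varepsilon,K)$.*

*Proof.* We have
$$B\subseteq A+S+\varepsilon u\subseteq B+S+2\varepsilon u\subseteq A+S+3\varepsilon u\subseteq A+\operatorname{int}S+\varepsilon u.$$
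If $x\in E(\varepsilon,K)$, $y\in K$ and $F(y)<_S^\varepsilon F(x)$, then $\le_S^\varepsilon$ holds in both directions, so $F(x)<_S^\varepsilon F(y)$. □

The next lemma says that, along $F$, the relation $<_S^\varepsilon$ is open and the relation $\le_S^\varepsilon$ is closed.

**Lemma 3.2.** *Assume* (H). *Let $x_n\to x\in K$, $y_n\to y\in K$ and $\varepsilon_n\to\varepsilon$, with $\varepsilon_n\ge0$.*

(i) *If $F(y)<_S^\varepsilon F(x)$, then $F(y_n)<_S^{\varepsilon_n}F(x_n)$ for all large $n$.*

(ii) *If $F(y_n)\le_S^{\varepsilon_n}F(x_n)$ for all large $n$, then $F(y)\le_S^\varepsilon F(x)$.*

*Proof.* (i) The compact set $F(x)$ lies in the open set $F(y)+\operatorname{int}S+\varepsilon u$. Hence so does $F(x)-3\delta u$ for some $\delta>0$. By (2.1) at $x$ and at $y$, for large $n$,
$$F(x_n)\subseteq F(y)+S+(\varepsilon+2\delta)u\subseteq F(y_n)+S+(\varepsilon+\delta)u\subseteq F(y_n)+\operatorname{int}S+\varepsilon_nu.$$

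(ii) Let $\delta>0$. By (2.1) at $x$ and at $y$, for large $n$,
$$F(x)\subseteq F(y_n)+S+(\varepsilon_n-\delta)u\subseteq F(y)+S+(\varepsilon_n-2\delta)u\subseteq F(y)+S+(\varepsilon-3\delta)u.$$
The set $F(y)+S$ is closed, being the sum of a compact set and a closed set. Letting $\delta\to0$ gives $F(x)\subseteq F(y)+S+\varepsilon u$. □

The last lemma is needed only for Theorem 4.3.

**Lemma 3.3.** *Let $S$ be a convex cone, $K$ convex, and $F$ strictly natural quasi $S$-convex on $K$. Then $W(\varepsilon,K)\subseteq\operatorname{cl}E(\varepsilon,K)$ for every $\varepsilon>0$.*

*Proof.* Let $x\in W(\varepsilon,K)\setminus E(\varepsilon,K)$. Some $y\in K$ satisfies $F(y)\le_S^\varepsilon F(x)$ but not $F(x)\le_S^\varepsilon F(y)$. In particular, $y\ne x$ and $F(x)\subseteq F(y)+S$. It suffices to show that $z=tx+(1-t)y$ lies in $E(\varepsilon,K)$ for every $t\in(0,1)$.

Take $\lambda$ from Definition 2.4. Each $a\in F(x)$ can be written as $a=b+s$ with $b\in F(y)$ and $s\in S$. Then
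$$a=\lambda a+(1-\lambda)b+(1-\lambda)s\in F(z)+\operatorname{int}S+S.$$
Therefore
$$F(x)\subseteq F(z)+\operatorname{int}S.\tag{3.1}$$

Now let $w\in K$ satisfy $F(w)\le_S^\varepsilon F(z)$. By (3.1), $F(w)<_S^\varepsilon F(x)$. Using $x\in W(\varepsilon,K)$ and then (3.1) again, we get
$$F(w)\subseteq F(x)+\operatorname{int}S+\varepsilon u\subseteq F(z)+S+\varepsilon u.$$
Thus $F(z)\le_S^\varepsilon F(w)$, and $z\in E(\varepsilon,K)$. □

## 4. Painlevé–Kuratowski convergence under perturbation of the feasible set

In this section, the $K_n$ are nonempty subsets of $X$ and the $\varepsilon_n$ are nonnegative numbers. We first prove upper convergence of the weak minimal approximate solution sets.

**Theorem 4.1.** *Assume* (H), *$K_n\xrightarrow{PK}K$ and $\varepsilon_n\to\varepsilon_0>0$. Then*
$$\operatorname{Ls}W(\varepsilon_n,K_n)\subseteq W(\varepsilon_0,K).$$

*Proof.* Let $x\in\operatorname{Ls}W(\varepsilon_n,K_n)$, so that $x\in K$. After passing to a subsequence, there are $x_n\in W(\varepsilon_n,K_n)$ with $x_n\to x$. Let $y\in K$ satisfy $F(y)<_S^{\varepsilon_0}F(x)$, and choose $y_n\in K_n$ with $y_n\to y$.

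For large $n$, Lemma 3.2(i) gives $F(y_n)<_S^{\varepsilon_n}F(x_n)$, so $F(x_n)<_S^{\varepsilon_n}F(y_n)$ by weak minimality. Lemma 3.2(ii) gives $F(x)\le_S^{\varepsilon_0}F(y)$, and Lemma 3.1 improves this to $F(x)<_S^{\varepsilon_0}F(y)$. Hence $x\in W(\varepsilon_0,K)$. □

Using the two parts of Lemma 3.2 in the opposite order gives lower convergence of the minimal approximate solution sets.

**Theorem 4.2.** *Assume* (H), *$K_n\xrightarrow{PK}K$ and $\varepsilon_n\to\varepsilon_0>0$, and let $\{K_n\}$ be uniformly bounded. Then*
$$E(\varepsilon_0,K)\subseteq\operatorname{Li}E(\varepsilon_n,K_n).$$

*Proof.* Let $x\in E(\varepsilon_0,K)$ and take any $x_n\in K_n$ with $x_n\to x$. We claim that $x_n\in E(\varepsilon_n,K_n)$ for all large $n$. Otherwise, along a subsequence, there are $y_n\in K_n$ with
$$F(y_n)\le_S^{\varepsilon_n}F(x_n)\quad\text{and}\quad F(x_n)\not\le_S^{\varepsilon_n}F(y_n).\tag{4.1}$$
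By uniform boundedness we may assume that $y_n\to y$, and then $y\in K$.

Lemma 3.2(ii) gives $F(y)\le_S^{\varepsilon_0}F(x)$, so $F(x)\le_S^{\varepsilon_0}F(y)$ by minimality. Lemma 3.1 improves this to $F(x)<_S^{\varepsilon_0}F(y)$. By Lemma 3.2(i), $F(x_n)<_S^{\varepsilon_n}F(y_n)$ for large $n$, contradicting (4.1). □

We now combine the two theorems.

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.2, let $S$ be a convex cone, $K$ convex, and $F$ strictly natural quasi $S$-convex on $K$. Then*
$$W(\varepsilon_n,K_n)\xrightarrow{PK}W(\varepsilon_0,K).$$

*Proof.* Since lower limits are closed, Lemma 3.3, Theorem 4.2 and Lemma 3.1 give, in turn,
$$W(\varepsilon_0,K)\subseteq\operatorname{cl}E(\varepsilon_0,K)\subseteq\operatorname{Li}E(\varepsilon_n,K_n)\subseteq\operatorname{Li}W(\varepsilon_n,K_n).$$
The upper inclusion is Theorem 4.1. □

*Remark* 4.4. The hypotheses compare with those of [11] as follows.

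(i) Theorem 4.1 contains [11, Theorem 4.4] and removes the $S$-convexity of the values of $F$.

(ii) Theorems 4.2 and 4.3 contain [11, Theorems 4.7 and 4.9], corrected as in Remark 4.5. They do not assume that $K_n$ or the level sets are closed, or that $F$ is continuous at points outside $K$. Theorem 4.2 does not need $0\in\partial S$, and Theorem 4.3 does not need $S$ to be pointed.

(iii) The upper inclusion is stated in [11] for $\varepsilon_n\nearrow\varepsilon_0$, and the lower inclusions for $\varepsilon_n\searrow\varepsilon_0$. Here they hold for every sequence $\varepsilon_n\to\varepsilon_0>0$.

*Remark* 4.5. The statement of [11, Theorem 4.7] asks for continuity only on the sets $K_n$, but its proof applies [11, Lemma 4.1], which assumes continuity on $K$. Likewise, [11, Theorem 4.9] does not ask for uniform boundedness, but its proof applies [11, Theorem 4.7], which does. The following examples show that neither hypothesis can be left out.

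In both examples, $X=Y=\mathbb{R}$, $S=\mathbb{R}_+$, $u=1$, $K=[0,1]$, $\varepsilon_0=1$, $\varepsilon_n=1+1/n$ and $F(x)=\{f(x)\}$. If $f$ has minimum value $m$ on a set $A$ and $\varepsilon>0$, then
$$E(\varepsilon,A)=\{x\in A:f(x)<m+\varepsilon\},\qquad W(\varepsilon,A)=\{x\in A:f(x)\le m+\varepsilon\}.$$

**Example 4.6.** Let $K_n=[1/n,1]$, $f(x)=-4x$ for $x\ne0$, and $f(0)=-4$. The sets $K_n$ are compact, uniformly bounded and converge to $K$. The function $f$ is continuous at every point of every $K_n$, so its level sets in $K_n$ are closed. Thus all the listed hypotheses of [11, Theorem 4.7] hold. However, $0\in E(1,K)$, while $E(\varepsilon_n,K_n)\subseteq(1/2,1]$ for all $n$. Hence $E(1,K)\not\subseteq\operatorname{Li}E(\varepsilon_n,K_n)$.

**Example 4.7.** Let $K_n=[0,1]\cup\{n+3\}$ and $f(x)=-x$. The sets $K_n$ are compact and $K_n\xrightarrow{PK}K$. The mapping $F$ is continuous and has closed level sets. It satisfies Definition 2.4, with $\lambda\in\{0,1\}$ selecting the endpoint at which $f$ is larger. Thus all the listed hypotheses of [11, Theorem 4.9] hold. However, $W(1,K)=[0,1]$, while $W(\varepsilon_n,K_n)=\{n+3\}$ has empty lower limit.

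## 5. Conclusions

Under (H) and with a positive limiting tolerance, two short lemmas on the order relations give upper convergence of the weak minimal approximate solution sets. For uniformly bounded feasible sets, the same lemmas give lower convergence of the minimal ones. No level sets, existence theorems, cancellation laws or scalarizing functions are required.

The cone and convexity assumptions in Theorem 4.3 serve only to ensure that $W(\varepsilon_0,K)\subseteq\operatorname{cl}E(\varepsilon_0,K)$. It would be useful to find natural conditions for this inclusion when $S$ is not a cone.
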